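\documentclass[11pt, reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amssymb,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\set}[1]{\{#1\}}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}

\title[The Price of Minimal Width]{The Price of Minimal Width: Sharp Approximation Exponents for Narrow ReLU Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to logarithms, how fast $\Relu$ nets of each fixed width approximate H\"older functions of one variable in the uniform norm. For smoothness $s$, the best error at depth $k$ is $k^{-\min\set{s,4}}$ at the minimal universal width $2$, and it is $k^{-2s}$ at every larger width. Thus the doubled rate of very deep nets disappears at minimal width, and smoothness beyond order four does not help there. The main step is to show that nets of width $2$ obey the metric entropy bound up to logarithms, even though their weights are arbitrary real numbers. We also prove that width $d+2$ attains the optimal rate $k^{-2s/d}$ in every dimension $d$. Hence $2$ is the least $c$ for which width $d+c$ is always optimal. Finally, for $d\geq 2$ we show that the max-min strings used to prove universality at width $d+1$ approximate Lipschitz functions at exactly the rate $k^{-1/(d+1)}$.
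\end{abstract}

\maketitle

\section{Introduction}
Deep $\Relu$ nets can uniformly approximate every continuous function on $[0,1]^d$ if and only if their width is at least $d+1$ \cite{HaSe}. This settles the first of two questions posed by Hanin in \cite{Han}. The second asks how efficiently nets of a given width $w\geq d+1$ can do so.

When $w$ is comfortably larger than $d$, the answer is known. A net of fixed width and depth $k$ has $O(k)$ parameters, and classical methods with this many parameters approximate functions of smoothness $s$ with error $k^{-s/d}$. Yarotsky \cite{Yar2} discovered that deep nets do better, and their optimal error is now known to be $k^{-2s/d}$ \cite{YaZh,Sie}. The reason is that each weight can store about $k$ bits, which later layers read one at a time. We refer to this doubling of the exponent as \emph{superconvergence}. The constructions that achieve it use a number of spare neurons in each layer, which leaves two questions about the narrowest nets.
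\begin{enumerate}
\item[{\bf Q1.}] Must a width that is large enough for universal approximation also be large enough for superconvergence?\medskip
\item[{\bf Q2.}] If not, what is the true rate at minimal width, and how many more neurons are needed to restore the optimal one?\medskip
\end{enumerate}

We show that the answer to Q1 is no, and we answer Q2 for functions of one variable. At width $2$ the exponent is $\min\set{s,4}$, while at width $3$ it is already $2s$. As a by-product, the rate $k^{-2/d}$ obtained in \cite{Han} for convex functions at width $d+1$ is optimal up to logarithms when $d=1$.

The main difficulty is the lower bound. For nets with unrestricted weights, the standard argument counts activation patterns one layer at a time. It allows a net of depth $k$ about $k^2$ bits, and so it cannot rule out superconvergence. We use instead that a net of width $2$ moves its input interval around a planar graph with polynomially many edges. The net may have exponentially many affine pieces. However, if it is uniformly close to a regular function, then only polynomially many pieces matter, and they can be identified by $O(\log k)$ rounds of comparisons. This leaves room for only about $k\log^2k$ bits.

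\section{Statement of Results}
A $\Relu$ net of width $w$ and depth $k$ is a map of the form
\[f_{\mathcal N}=A_{k+1}\circ\Relu\circ A_k\circ\cdots\circ\Relu\circ A_1,\]
where the $A_j$ are affine, $A_1,\ldots,A_k$ take values in $\R^w$, and $\Relu$ applies $t\mapsto t_+=\max\set{0,t}$ to each coordinate. The weights are arbitrary real numbers, and there are no skip connections. Depths add under composition. On a compact set, a neuron can pass a value on unchanged, by adding a large constant that is subtracted afterwards.

We write $\norm{\cdot}$ for the supremum norm on $[0,1]^d$ and $\omega_f$ for the modulus of continuity of $f$. For a class $\mathcal F$ of functions, set
\[E_w(\mathcal F,k):=\sup_{f\in\mathcal F}\ \inf\set{\norm{f-f_{\mathcal N}}:\mathcal N\text{ has width }w\text{ and depth }k}.\]
Let $s=r+\alpha$, where $r\geq0$ is an integer and $0<\alpha\leq1$. The H\"older ball $\mathcal H^s_d$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $r$ are bounded by $1$ and whose derivatives of order $r$ are $\alpha$-H\"older with constant $1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $s,d,w$.

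\begin{theorem}\label{T:main}
Let $s>0$ and $k\geq2$. For functions of one variable, the following hold.
\begin{description}
\item[1. (width $2$)] We have
\begin{equation}\label{E:two}
c\max\left\{(k\log^2k)^{-s},\,k^{-4}\right\}\ \leq\ E_2(\mathcal H^s_1,k)\ \leq\ C\,(k/\log k)^{-\min\set{s,4}}.
\end{equation}
Moreover, for each non-affine $f\in C^2[0,1]$ there is $c_f>0$ such that every net of width $2$ and depth $k$ satisfies
\begin{equation}\label{E:sat}
\norm{f-f_{\mathcal N}}\geq c_f\,k^{-4}.
\end{equation}
\item[2. (width $w\geq3$)] We have
\begin{equation}\label{E:three}
c\,k^{-2s}\leq E_w(\mathcal H^s_1,k)\leq C\,k^{-2s}.
\end{equation}
\item[3. (convex functions)] The class $\mathcal C$ of convex $1$-Lipschitz functions satisfies
\begin{equation}\label{E:convex}
c\,(k\log^2k)^{-2}\leq E_2(\mathcal C,k)\leq C\,k^{-2}.
\end{equation}
\end{description}
\end{theorem}

The lower bounds that contain $k\log^2k$ come from the next theorem, which rules out superconvergence at width $2$ for general classes of functions.

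\begin{theorem}\label{T:entropy}
Let $k,m\geq2$ be integers and let $0<\ep\leq1$. Let $\mathcal F$ be a set of functions $f:[0,1]\to[-1,1]$ with $\omega_f(1/m)\leq\ep$, any two of which are more than $25\ep$ apart. If each $f\in\mathcal F$ is within $\ep$ of a net of width $2$ and depth $k$, then
\[\log\abs{\mathcal F}\leq C\,k\,\log k\,\log(km/\ep),\]
where $C$ is an absolute constant.
\end{theorem}

The estimate \eqref{E:three} is a special case of a result that holds in all dimensions.

\begin{theorem}\label{T:wide}
For all $d\geq1$, $s>0$, $w\geq d+2$ and $k\geq1$,
\[c\,k^{-2s/d}\leq E_w(\mathcal H^s_d,k)\leq C\,k^{-2s/d}.\]
\end{theorem}

Thus one neuron beyond the minimal width always gives the optimal rate, and by Theorem \ref{T:main} this neuron cannot be omitted in general.

Our last result concerns the nets of width $d+1$ built in \cite{Han,HaSe}, in which $d$ neurons of each layer copy the input. They compute \emph{max-min strings}. These are the functions $g_k$ obtained from affine functions $\ell_0,\ldots,\ell_k$ by taking $g_0=\ell_0$ and letting each $g_i$ be either $\max\set{\ell_i,g_{i-1}}$ or $\min\set{\ell_i,g_{i-1}}$. Proposition 3 of \cite{HaSe} approximates every $1$-Lipschitz function on $[0,1]^d$ to within $\ep$ by a string of length $k=O(\ep^{-d-1})$. This exceeds the classical parameter count by a factor $1/\ep$, and we show that the factor is necessary.

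\begin{theorem}\label{T:strings}
Let $d\geq2$. For every sufficiently small $\ep>0$, there is a $1$-Lipschitz function $f$ on $[0,1]^d$ such that every max-min string within $\ep$ of $f$ has length at least $c\,\ep^{-d-1}$.
\end{theorem}

We do not determine the powers of $\log k$ in \eqref{E:two} and \eqref{E:convex}. For $d\geq2$, we make no claim about nets of width $d+1$ other than max-min strings.

\section{Relation to Previous Work}
\begin{enumerate}
\item Superconvergence in the uniform norm was proved at width $2d+10$ by Yarotsky \cite{Yar2} for $s\leq1$, and up to logarithms by Yarotsky-Zhevnerchuk \cite{YaZh} for all $s$. Siegel \cite{Sie} obtained the exact order for all $s$ at width $25d+31$. Liu-Chen \cite{LiCh} lowered the width to $d+11$ for $s\leq1$, and lowered it further for $L^p$ norms. Vardi-Yehudai-Shamir \cite{VYS} simulate wide nets at width $\max\set{d+2,10}$, outside a set of small probability. The lower bound in Theorem \ref{T:wide} is known \cite{Yar1,YaZh}.
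\medskip
\item Lower bounds of the classical order $k^{-s/d}$ are known when the weights depend continuously on the target \cite{DHM}, and up to logarithms when the weights are polynomially bounded \cite{EPGB}. Theorem \ref{T:entropy} makes neither assumption. It counts sign patterns in the manner of Goldberg-Jerrum \cite{GoJe}. The principle that such counts are governed by the number of parallel rounds appears in \cite{AlMo}. Our contribution is the pruning procedure that makes this number logarithmic.
\medskip
\item Hanin \cite{Han} already conjugates $\Relu$ by invertible affine maps. Park-Yun-Lee-Shin \cite{PYLS} use the resulting planar picture of width $2$ nets to show that such nets cannot approximate all plane curves. Lemma \ref{L:spline} below is essentially their Lemma 14. Daubechies-DeVore-Foucart-Hanin-Petrova \cite{DDFHP} study univariate nets of larger fixed width and show that they replicate a pattern cheaply. Lemma \ref{L:template} is a result of that kind at width $2$.
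\medskip
\item The proof of Theorem \ref{T:wide} uses Telgarsky's sawtooth \cite{Tel}, bit extraction \cite{BMM,Yar2}, the approximation of squares in \cite{Yar1,LSYZ}, and a multilevel allocation of bits as in \cite{Sie}. To fit these into width $d+2$, we compute in registers that are already occupied and then undo the computation, in the spirit of Ben-Or and Cleve \cite{BeCl}.
\end{enumerate}

\section{Proof of Theorem \ref{T:entropy}}\label{S:entropy}
By a \emph{projection} we mean a map $P:\R^2\to\R^2$ specified by a line $L$, a closed half-plane bounded by $L$, and a direction not parallel to $L$. It fixes the half-plane and slides every other point onto $L$ along the given direction. In suitable affine coordinates, $P(x,y)=(x,y_+)$. Hence one layer of width $2$ computes $P$ on any compact set.

Consider functions on $[0,1]$ of the form
\begin{equation}\label{E:normal}
F=\lambda\circ P_n\circ\cdots\circ P_1\circ\gamma,
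\end{equation}
where $\gamma$ is an affine parametrization of a line $L_0$, each $P_j$ is a projection with line $L_j$, and $\lambda:\R^2\to\R$ is affine. Call $F$ \emph{generic} if the $n+1$ lines and the $n$ directions are non-vertical and pairwise non-parallel, and $\lambda$ is non-constant on each line.

\begin{lemma}\label{L:normal}
If $n\geq2k$, then every net of width $2$ and depth $k$ is a uniform limit on $[0,1]$ of generic functions \eqref{E:normal}.
\end{lemma}
\begin{proof}
After a small perturbation, $A_1$ is injective and $A_2,\ldots,A_k$ are invertible. On $\R^2$, the map $\Relu$ is a composition of two projections, and the conjugate of a projection by an invertible affine map is a projection. We may therefore move $A_2,\ldots,A_k$ to the output and absorb them into $\lambda$. If $n>2k$, add projections whose half-planes contain the whole curve. A further small perturbation makes $F$ generic.
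\end{proof}

For $0\leq a\leq b\leq n$, put
\[\Phi_{a,b}:=P_b\circ\cdots\circ P_{a+1},\qquad \gamma_a:=\Phi_{0,a}\circ\gamma,\qquad \Gamma:=L_0\cup\cdots\cup L_n.\]
The map $P_j$ either fixes a point or sends it to $L_j$. Hence $P_j(\Gamma)\subseteq\Gamma$, and the curve $\gamma_a$ lies in $L_0\cup\cdots\cup L_a$. This is the property of width $2$ on which the lower bounds rest.

Let $n$ be the power of $2$ in $[2k,4k)$. For each $f\in\mathcal F$, choose a generic $F$ with $\norm{f-F}<3\ep/2$, so that $\abs F\leq3$. Define the set of \emph{vertices}
\[V:=\bigcup_{i<j}(L_i\cap L_j)\ \cup\ \set{\gamma_a(0):0\leq a\leq n}.\]
The components of $\Gamma\setminus V$ are the \emph{edges}. There are $O(n^2)$ vertices and edges. Each edge is an open segment or ray, on which each $P_j$ is affine and injective.

Put $\delta=4\ep$ and call the multiples of $\delta$ in $[-3,3]$ \emph{levels}. After adding a tiny constant to $\lambda$, we may assume that no level lies in the finite set $\bigcup_a\lambda(\Phi_{a,n}(V))$. A \emph{crossing} is a subinterval of $[0,1]$ such that the values of $F$ at its endpoints are two consecutive levels, and its values in the interior lie strictly between them. If $\abs{F(t)-F(t')}=\delta$, then $\abs{f(t)-f(t')}>\ep$, so $\abs{t-t'}>1/m$. Consequently,
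\begin{equation}\label{E:alt}
\text{if $F$ alternates between two consecutive levels at $t_1<\cdots<t_q$, then $q\leq m$.}
\end{equation}

The endpoints of the crossings determine $F$ up to $O(\ep)$. We will build a short list of affine pieces of $F$ that contains all of these endpoints.

An \emph{itinerary} on $[a,b]$ is a sequence of edges $\iota=(e_a,\ldots,e_b)$ whose \emph{domain}
\[D_\iota:=\set{p\in e_a:\Phi_{a,j}(p)\in e_j\text{ for all }a\leq j\leq b}\]
is nonempty. The domains are disjoint open intervals, and $\Phi_{a,b}$ is affine and injective on each. An endpoint of $D_\iota$ is sent to a vertex by some $\Phi_{a,j}$. Hence the endpoints of the \emph{image} $\Phi_{a,b}(D_\iota)$ lie in the set
\[W_{a,b}:=\bigcup_{j=a}^b\Phi_{j,b}(V),\]
which has only $O(n^3)$ points.

We define a list $\mathcal L_{a,b}$ of itineraries for each dyadic block $[a,b]\subseteq[0,n]$. If $b=a+1$, the list contains all itineraries. Otherwise, call an itinerary on $[a,b]$ a \emph{candidate} if its two halves belong to the lists for the two halves of $[a,b]$. For each edge $e$ and each pair of distinct points $z,z'\in\Gamma$, do the following.
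\begin{enumerate}[label=(\roman*)]
\item Write down, in their order along $e$, the points of $e$ that lie in the domain of a candidate and are mapped by $\Phi_{a,b}$ to $z$ or to $z'$.
\item Split this finite sequence into \emph{runs}, that is, maximal blocks of consecutive points with the same image.
\item Mark the first and the last point of each of the first $m$ and the last $m$ runs.
\end{enumerate}
The list $\mathcal L_{a,b}$ consists of the candidates whose domain contains a marked point for some $e,z,z'$.

\begin{lemma}\label{L:short}
Each list contains $O(mn^{10})$ itineraries.
\end{lemma}
\begin{proof}
This is clear if $b=a+1$. Otherwise, the points of $W_{a,b}$ cut the lines into $O(n^4)$ cells, each a point or an open interval. The image of every itinerary is a union of cells. For each point written down in (i), record its candidate and whether it maps to $z$ or to $z'$. The resulting sequence depends only on $e$, on the cells containing $z$ and $z'$, and on the order of $z,z'$ if they share a cell. So there are $O(n^2\cdot n^8)$ such sequences, and each marks at most $4m$ candidates.
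\end{proof}

If $t$ is an endpoint of a crossing, then $F(t)$ is a level, so no $\gamma_j(t)$ is a vertex. Thus $\gamma_a(t)$ lies in the domain of an itinerary on $[a,b]$, which we call the itinerary of $t$.

\begin{lemma}\label{L:survive}
For every dyadic block $[a,b]$, the itinerary of every endpoint of a crossing belongs to $\mathcal L_{a,b}$.
\end{lemma}
\begin{proof}
We use induction on $b-a$, the case $b=a+1$ being trivial. Let $t$ be one endpoint of a crossing and $t'$ the other. By induction, the itineraries of both are candidates. Let $e$ be the edge containing $p=\gamma_a(t)$, and put $z=\gamma_b(t)$ and $z'=\gamma_b(t')$. These two points are distinct since $F(t)\neq F(t')$. The point $p$ occurs in the sequence (i) for $e,z,z'$, and we show that it is marked.

First, $p$ is at one end of its run. At times strictly between $t$ and $t'$, the value of $F$ differs from both $F(t)$ and $F(t')$. At those times, $\gamma_a$ therefore avoids every point of the sequence. If $\gamma_a$ leaves $e$ on its way from $t$ to $t'$, then it first sweeps out one whole side of $p$ in $e$, so $p$ is first or last in the sequence. If it stays in $e$, then it sweeps out the interval from $p$ to $\gamma_a(t')$. In that case $\gamma_a(t')$ is a neighbor of $p$ in the sequence, and it has a different image.

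Second, the run of $p$ is among the first $m$ or the last $m$. Since $\gamma_a(0)$ is a vertex, there is a last time $t_0<t$ at which $\gamma_a$ is outside $e$. During $[t_0,t]$, the curve $\gamma_a$ travels along $e$ from an endpoint $v$ to $p$. Suppose the part of the sequence from $v$ to $p$ inclusive meets $q$ runs, and choose one point of each run in this part. The first visits to these points after $t_0$ occur in order, and at these times $F$ alternates between $F(t)$ and $F(t')$. By \eqref{E:alt}, we have $q\leq m$.
\end{proof}

It remains to count the possibilities as $f$ ranges over $\mathcal F$. We use Warren's theorem in the following form \cite{War,GoJe}: a family of $Q$ polynomials of degree at most $D$ in $N$ real variables has at most $(CDQ)^N$ sign patterns in $\set{-,0,+}^Q$.

Write $L_i$ as $y=\alpha_ix+\beta_i$, and let $\kappa_j$ be the slope of the direction of $P_j$. We describe a point on a given line by its abscissa $x$. When $P_j$ moves a point of $L_i$, it acts on the abscissa by the invertible affine map
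\begin{equation}\label{E:step}
x\mapsto\frac{(\alpha_i-\kappa_j)x+\beta_i-\beta_j}{\alpha_j-\kappa_j}.
\end{equation}
Let $\theta$ be the vector consisting of the $\alpha_i,\beta_i,\kappa_j$, the coefficients of $\gamma$ and $\lambda$, and the abscissae of the points $\gamma_a(0)$. We treat these last as additional free variables, so that the abscissa of every vertex is a rational function of $\theta$ of bounded degree. The vector $\theta$ has $O(n)$ entries.

Fix the side of $L_j$ that each $P_j$ leaves in place, the index of a line containing each $\gamma_a(0)$, and the integer $\lfloor F(0)/\delta\rfloor$. There are at most $n^{Cn}/\ep$ choices. We now make several rounds of comparisons between rational functions of $\theta$.

In the first round, compare all the slopes $\alpha_i,\kappa_j$ with one another, and all the abscissae of vertices with one another. The outcome determines the edges, named by their lines and endpoints. It also determines which edges each $P_j$ moves, and whether each map \eqref{E:step} preserves orientation.

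Now consider a sequence of edges $e_a,\ldots,e_b$ in which each $e_j$ lies on the line containing $P_j(e_{j-1})$. Using the maps \eqref{E:step} and their inverses, transport the endpoints of all the $e_j$ to the line of $e_a$, and also to the line of $e_b$. This gives $O(n)$ rational functions of $\theta$ of degree $O(n)$. Their order determines whether the sequence is an itinerary, and which of them are the endpoints of its domain and of its image.

We make one round for each block length $1,2,4,\ldots,n$, treating all blocks of that length at once. For length $1$, take all the sequences just described. For a longer block, take all concatenations of an itinerary listed for its first half with one listed for its second half, the two having the same middle edge. Compare all the transported endpoints of these sequences with one another. The outcome determines the candidates, the order of their domains, their orientations, and the order of the endpoints of their images. These data determine the results of (i)--(iii) for all $e,z,z'$, and hence the list. By Lemma \ref{L:short}, each round makes at most $(mn)^C$ comparisons.

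In the last round, consider each level $y$ and each $\iota\in\mathcal L_{0,n}$ that starts on $L_0$. Let $t_{\iota,y}$ be the time at which the non-constant affine formula for $F$ along $\iota$ equals $y$. Compare these times with one another and with the grid points $0,1/m,\ldots,1$. Compare also the abscissa of $\gamma(t_{\iota,y})$ with the endpoints of $D_\iota$. This takes at most $(mn/\ep)^C$ comparisons. Call $t_{\iota,y}$ \emph{recorded} if it lies in $[0,1]$ and $\gamma(t_{\iota,y})\in D_\iota$. In that case $F(t_{\iota,y})=y$. By Lemma \ref{L:survive}, every endpoint of a crossing is recorded.

For a grid point $x$, let $t^*$ be the last recorded time in $[0,x]$, or $0$ if there is none. Then $\abs{F(x)-F(t^*)}<2\delta$, since otherwise $[t^*,x]$ would contain a crossing. The choices and outcomes determine $F(t^*)$ to within $\delta$. So if $f,\tilde f\in\mathcal F$ lead to the same choices and outcomes, then $|F-\tilde F|<5\delta=20\ep$ on the grid. It follows that $\|f-\tilde f\|\leq20\ep+3\ep+2\ep$, and hence $f=\tilde f$.

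Once the earlier outcomes are fixed, each round asks for the signs of at most $(mn/\ep)^C$ fixed rational functions of degree $O(n)$. Their denominators do not vanish for generic $F$, and the sign of a quotient is that of the product of its numerator and denominator. By Warren's theorem, the round has at most $(mn/\ep)^{Cn}$ outcomes. There are $\log_2n+3$ rounds, so
\[\log\abs{\mathcal F}\leq Cn\log n\,\log(mn/\ep),\]
as claimed. \qed

\section{Proof of Theorem \ref{T:wide}}
From now on, piecewise affine functions are continuous and have finitely many pieces. Fix a smooth bump $\chi$ supported in $(0,1)^d$ with $\norm\chi=1$. For a small constant $a>0$ and every integer $M\geq1$, the functions
\begin{equation}\label{E:bumps}
aM^{-s}\sum_{j\in\set{0,\ldots,M-1}^d}\pm\,\chi(Mx-j)
\end{equation}
belong to $\mathcal H^s_d$. If $E_w(\mathcal H^s_d,k)<aM^{-s}$, then nets of width $w$ and depth $k$ shatter $M^d$ points. Their VC dimension is at most $Ck^2$ \cite{GoJe}. This gives the lower bound, as in \cite{Yar1}. For the upper bound we begin with a simple observation.

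\begin{lemma}\label{L:spline}
If $\varphi:\R\to\R$ is piecewise affine with $p$ pieces, then on any compact set a net of width $2$ and depth $p$ computes $(x,y)\mapsto x+\varphi(y)$.
\end{lemma}
\begin{proof}
On the compact set, write $\varphi(y)=a_0+\sum_{i=1}^pa_i(y-c_i)_+$ with $c_1<\cdots<c_p$. One neuron computes the terms in turn, using
\[(y-c_{i+1})_+=\big((y-c_i)_+-(c_{i+1}-c_i)\big)_+.\]
The other adds them to $x$.
\end{proof}

Say that a continuous map $\R^{d+1}\to\R^{d+1}$ has \emph{cost} at most $T$ if, on every compact set, it is a uniform limit of nets of width $d+2$ and depth at most $T$. Affine maps have cost $0$, cost is subadditive under composition, and a bound on the cost passes to locally uniform limits. For a continuous $h:\R^d\to\R$, define $\cost(h)$ to be the cost of the shear
\[(x,y)\mapsto(x,y+h(x)).\]
Then $\cost(h_1+h_2)\leq\cost(h_1)+\cost(h_2)$. Multiplying $h$ by a scalar or making an affine change of variables does not increase its cost. We write $x=(x_1,x')$ and regard functions of one variable as functions of $x_1$.

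\begin{lemma}\label{L:rules}
Let $h:\R^d\to\R$ be continuous.
\begin{enumerate}[label=(\alph*)]
\item If $g:\R\to\R$ is piecewise affine with $p$ pieces, then $\cost(g\circ h)\leq2\cost(h)+p$.
\item Let $g:\R^d\to\R$ be continuous. Suppose that $h$ is piecewise affine, and is affine near every $x$ with $g(h(x),x')\neq0$. Put
\[u(x):=\partial_1h(x)\,g(h(x),x'),\]
with $u=0$ where the second factor vanishes. Then $\cost(u)\leq2\cost(h)+\cost(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $\eta>0$ and perform the updates
\[y\leftarrow\eta y+h(x),\qquad y\leftarrow y+\eta g(y),\qquad y\leftarrow(y-h(x))/\eta.\]
By Lemma \ref{L:spline}, the middle step takes $p$ layers and uses only the two neurons that do not hold $x$. The result is $(x,y+g(h(x)+\eta y))$. Let $\eta\to0$.

For (b), replace the middle step by $x_1\leftarrow x_1-\eta g(y,x')$. This is a shear with the roles of $x_1$ and $y$ exchanged. With $g_\eta=g(h(x)+\eta y,x')$, the result is
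\[\left(x_1-\eta g_\eta,\ x',\ y+\frac{h(x_1,x')-h(x_1-\eta g_\eta,x')}{\eta}\right).\]
Near a point where $g(h(x),x')\neq0$, the quotient equals $\partial_1h(x)\,g_\eta$ for small $\eta$. Near a point where $g(h(x),x')=0$, both the quotient and $u$ are uniformly small for small $\eta$, because $h$ is Lipschitz. So the result converges locally uniformly to $(x,y+u(x))$.
\end{proof}

By (a), taking absolute values, positive parts, and minima of boundedly many functions increases cost by at most a constant factor and an additive constant.

Let $Z$ be the odd $2$-periodic function that equals $\dist(\cdot,\Z)$ on $[0,1]$. Let $Z_l$ equal $Z$ on $[0,2^l]$ and vanish elsewhere. For $h(t)=2^l-|t-2^l|$, we have $Z_{l+1}=h'\cdot(Z_l\circ h)$, and $Z_l\circ h$ vanishes at the breakpoint of $h$. By (b) and induction,
\begin{equation}\label{E:saw}
\cost(Z_l)=O(l+1).
\end{equation}

\begin{lemma}\label{L:table}
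For every $b:\set{0,\ldots,M-1}^d\to\set{0,1}$, there is a function $\beta\geq0$ of cost $O(M^{d/2})$ with the following property. On the cube $2j+[\frac14,\frac34]^d$, we have $\beta\geq1$ if $b(j)=1$, and $\beta=0$ if $b(j)=0$.
\end{lemma}
\begin{proof}
Put $N=\lceil M^{d/2}\rceil$ and $B=2^N$. We first build a decoder. Let $S$ be the piecewise affine function with $N$ pieces that vanishes at $0$ and has slope $2^{-i}$ on $[iB,(i+1)B]$ for $0\leq i<N$. Each $S(iB)$ is an even integer. By Lemma \ref{L:rules} and \eqref{E:saw}, the function
\[G:=\min\left\{\abs{Z_{2N}},\ 4^N\big(S'\cdot(Z_{2N}\circ S)\big)_+\right\}\]
has cost $O(N)$. It vanishes on $\Z$. For $0\leq v<B$, the value of $S'\cdot(Z_{2N}\circ S)$ at $iB+v$ is $(-1)^{\lfloor v/2^i\rfloor}4^{-i}\dist(v,2^i\Z)$. Hence, for integers $0\leq v<B$ and for $0\leq\tau\leq1$,
\begin{equation}\label{E:decode}
G(iB+v+\tau)=\begin{cases}Z(\tau)&\text{if the $i$-th binary digit of $v$ is }0,\\0&\text{otherwise.}\end{cases}
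\end{equation}

Next we build the argument of the decoder. Define three piecewise affine functions with $O(N)$ pieces by
\begin{align*}
R(t)&=\dist(t+\tfrac12,4N\Z)-\tfrac12&&\text{for }-\tfrac12\leq t\leq2N^2-\tfrac12,\\
J(2i+\tau)&=iB+\tau&&\text{for }0\leq i<N,\ 0\leq\tau\leq1,\\
U(t)&=v_a&&\text{for }0\leq a<N,\ 2aN\leq t\leq2(a+1)N-1.
\end{align*}
Each is affine on the gaps between the given intervals and constant on the two remaining rays. The integers $v_a\in[0,B)$ are chosen below.

The function $H=J\circ R+U$ has cost $O(N)$. It takes integer values on $\Z$ and is affine between consecutive integers, since $J\circ R$ is constant on the unit intervals centered at the breakpoints of $R$. For $0\leq\nu<N^2$, the function $H$ maps $[2\nu,2\nu+1]$ isometrically onto $iB+v_a+[0,1]$, where $\nu\mapsto(a,i)$ is a bijection onto $\set{0,\ldots,N-1}^2$. Associate to $j$ the index $\nu=\sum_rj_rM^{r-1}$. Choose the corresponding digit, the $i$-th digit of $v_a$, to be $1-b(j)$.

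If $d\geq2$, let $\sigma$ be a staircase with $O(M)=O(N)$ pieces that equals $j$ on $[2j,2j+1]$ for $0\leq j<M$ and is constant on $[2M-2,\infty)$. Set
\begin{align*}
h(x)&=H\Big(x_1+2\sum_{r=2}^dM^{r-1}\sigma(x_r)\Big),\\
g(y,x')&=\min\set{G(y),Z_{2N}(x_2)_+,\ldots,Z_{2N}(x_d)_+}.
\end{align*}
Both have cost $O(N)$. If $g(h(x),x')\neq0$, then $\sigma$ is constant near each of $x_2,\ldots,x_d$, and $h(x)\notin\Z$. So $h$ is affine near $x$, and Lemma \ref{L:rules}(b) applies. On each cube $2j+[\frac14,\frac34]^d$ we have $\abs{\partial_1h}=1$, and so \eqref{E:decode} shows that $\beta=4\abs u$ has the required values.
\end{proof}

Fix $f\in\mathcal H^s_d$ and an integer $L\geq1$. We will approximate $f$ to within $O(2^{-Ls})$ by a function of cost $O(2^{Ld/2})$. Applying the corresponding shear to $(x,0)$ and reading off the last coordinate then proves the theorem.

Let $r=\lceil s\rceil$. Let $f_l$ be the continuous tensor product Lagrange interpolant of $f$, of degree $r$ in each variable, at equispaced nodes on the dyadic cubes of side $2^{-l}$. Put $f_{-1}=0$. By Taylor's theorem, $\norm{f-f_l}\leq C2^{-ls}$. With $\Lambda(t)=(1-\abs t)_+$ and $0^0=1$, define
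\[B_\kappa(x):=\prod_{i=1}^d\Lambda(x_i)\Lambda(x_i-1)^{\kappa_i},\qquad\kappa\in\set{0,\ldots,r-1}^d.\]
These functions take values in $[0,1]$ and vanish outside $(-1,1)^d$. The polynomials $t$ and $(1-t)t^\kappa$, $0\leq\kappa<r$, form a basis of the polynomials of degree at most $r$. Hence on $[0,1]^d$ we can write
\[f_l-f_{l-1}=\sum_\kappa\sum_{j\in\set{0,\ldots,2^l}^d}c_{l,\kappa,j}B_\kappa(2^lx-j),\qquad\abs{c_{l,\kappa,j}}\leq C2^{-ls},\]
where the bound follows from equivalence of norms on each dyadic cube.

For $0\leq l\leq L$, round these coefficients to accuracy $2^{-Ls-(L-l)}$. This requires $O(L-l+1)$ binary digits and causes a total error $O(2^{-Ls})$. Group the terms by $\kappa$, by sign, by digit, and by the residue $j_0\in\set{0,\ldots,7}^d$ of $j$ modulo $8$. We find that $f$ is within $O(2^{-Ls})$ of a linear combination, with bounded coefficients, of functions
\begin{equation}\label{E:plane}
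\sum_jb(j)\,B_\kappa(2^lx-j_0-8j),\qquad b(j)\in\set{0,1},
\end{equation}
of which $O(L-l+1)$ occur at level $l$. Put $\xi=2^lx-j_0$ and $\Lambda^*=(1-\dist(\cdot,8\Z))_+$, and take $\beta$ from Lemma \ref{L:table} with $M=2^l+1$. On $[0,1]^d$, the function \eqref{E:plane} equals
\begin{equation}\label{E:mask}
\min\left\{\beta\Big(\frac{\xi_1+2}4,\ldots,\frac{\xi_d+2}4\Big),\ \prod_{i=1}^d\Lambda^*(\xi_i)\Lambda^*(\xi_i-1)^{\kappa_i}\right\}.
\end{equation}
Since $\dist(t,8\Z)=2+4Z((t-2)/4)$, each factor $\Lambda^*$ agrees on the cube with a function of cost $O(l+1)$, by \eqref{E:saw}.

It remains to multiply these boundedly many factors. Let $Q=\lceil2^{L/4}\rceil$. On $[0,1]$, put $q(t)=t(1-t)$ and $\zeta(t)=\dist(Qt,2\Z)$, and let $\pi$ be the piecewise affine interpolant of $q$ at the multiples of $1/Q$. Then
\[q=\pi+Q^{-2}\,q\circ\zeta.\]
Iterate this identity $\lceil2s+2\rceil$ times and apply Lemma \ref{L:rules}(a). For any $h$ with values in $[0,1]$, we obtain an approximation of $h^2$ with error at most $2^{-L(s+1)}$ and cost $O(\cost(h)+Q)$. Now use $h_1h_2=2(\frac{h_1+h_2}2)^2-\frac12h_1^2-\frac12h_2^2$, and truncate each intermediate product to $[0,1]$. This approximates the product in \eqref{E:mask} with error $O(2^{-L(s+1)})$ and cost $O(2^{L/4})$.

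There are $O(L^2)$ functions \eqref{E:plane} in all, so the total error is still $O(2^{-Ls})$. The total cost is at most
\[C\sum_{l=0}^L(L-l+1)\big(2^{ld/2}+2^{L/4}\big)=O(2^{Ld/2}),\]
as required. \qed

\section{Proof of Theorem \ref{T:main}}
The estimate \eqref{E:three} is the case $d=1$ of Theorem \ref{T:wide}. The upper bound in \eqref{E:convex} is the case $d=1$ of the rate $Ck^{-2/d}$ for convex Lipschitz functions at width $d+1$ \cite[Theorem 1]{Han}.

We next prove the lower bounds that contain $k\log^2k$. For $d=1$, the $2^M$ functions \eqref{E:bumps} are at mutual distance $2aM^{-s}$. They satisfy $\omega_f(1/m)\leq\ep$ with $\ep=aM^{-s}/13$ and $m=O(M)$. If $E_2(\mathcal H^s_1,k)<\ep$, then Theorem \ref{T:entropy} gives
\[M\leq Ck\log k\,\log(kM).\]
This fails for $M=\lceil C'k\log^2k\rceil$ when $C'$ is large. Hence $E_2(\mathcal H^s_1,k)\geq c(k\log^2k)^{-s}$. For \eqref{E:convex}, take $s=2$ and add $x^2/4$ to the functions \eqref{E:bumps}. If $a$ is small, the sums are convex and $1$-Lipschitz, and the same argument applies with $m=O(M^2)$.

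We turn to \eqref{E:sat}, which also gives the remaining lower bound in \eqref{E:two}. By Lemma \ref{L:normal}, it suffices to treat a generic $F$ as in \eqref{E:normal}, with $n=2k$. Let $t$ be a breakpoint of $F$, and let $j$ be the first index for which $\gamma_j$ is not affine near $t$. Then $\gamma_{j-1}(t)\in L_j$, since $P_j$ is locally affine off $L_j$. This point also lies on some $L_i$ with $i<j$. Hence
\[F(t)=\lambda\big(\Phi_{j,n}(L_i\cap L_j)\big),\]
so $F$ takes at most $n^2$ different values at its breakpoints.

Choose a closed interval $I$ on which $f'$ and $f''$ do not vanish, and let $\ep=\norm{f-F}$. We may assume that $\ep\leq\abs{f(I)}/4$, so that $\abs{F(I)}\geq\abs{f(I)}/2$. Then $F(I)$ contains an open interval $J$ of length at least $c_fn^{-2}$ that avoids the values of $F$ at its breakpoints and at the endpoints of $I$. Any component $I'$ of $I\cap F^{-1}(J)$ is mapped affinely onto $J$. Therefore
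\[\abs J\leq\norm{f'}\abs{I'}+2\ep,\qquad\ep\geq\frac{\abs{I'}^2}{16}\min_I\abs{f''}.\]
Either $\ep\geq\abs J/4$ or $\abs{I'}\geq\abs J/(2\norm{f'})$, and in both cases \eqref{E:sat} follows.

It remains to prove the upper bound in \eqref{E:two}. For $s\leq2$, piecewise affine interpolation and Lemma \ref{L:spline} suffice. For $s>2$, we reuse one pattern on many intervals.

\begin{lemma}\label{L:template}
Let $\varphi:\R\to\R$ be piecewise affine with $p$ pieces, and let $g$ be continuous on $[0,1]$. Suppose $[0,1]$ is divided into consecutive intervals $I_1,\ldots,I_q$, on each of which $g$ is monotone and
\[g=\beta_j\,(x_j+\varphi\circ y_j),\]
where $\beta_j\neq0$, the functions $x_j,y_j$ are affine, and $y_j$ is strictly increasing. Then $g$ is a uniform limit of nets of width $2$ and depth $O(p+q)$.
\end{lemma}
\begin{proof}
We first explain how to draw a polygonal path with vertices $z_0,z_1,\ldots$. Suppose that for each $i\geq1$ the points $z_0,\ldots,z_{i-1}$ lie strictly on one side of the line through $z_i$ and $z_{i+1}$. Then every parametrization of the path that is affine on each segment can be computed with one projection per vertex. Indeed, assume that the current curve follows the path up to $z_i$ and then continues straight on. The part already drawn and the continuation lie on opposite sides of the line through $z_i$ and $z_{i+1}$. A projection onto this line fixes the first part and, for a suitable direction, gives the second part the required velocity.

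Replace $\varphi$ by a function with $O(p)$ pieces that contains translates of the relevant parts of both $\varphi$ and $-\varphi$. We may then assume that $g/\beta_j$ is nondecreasing on $I_j$. After rescaling, we may also assume that $y_j(I_j)\subseteq[0,1]$. For a large number $A$, consider the segments
\[T_j(t)=\big(2jA+x_j(t),\,y_j(t)\big),\qquad t\in I_j.\]
Join the end of $T_j$ to the start of $T_{j+1}$ by two segments that meet at $((2j+1)A,-2)$.

This path satisfies the condition above. To check this, divide abscissae by $A$ and let $A\to\infty$. The segment $T_j$ becomes vertical, with all earlier vertices to its left. The line through the next, descending, segment has slope less than $-2$ and lies above all earlier vertices. The line through the following, ascending, segment has slope at least $2$ and lies below all earlier vertices. These conditions are strict, so they hold for large finite $A$.

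On $T_j$, the function $h(x,y)=x+\varphi(y)$ equals $2jA+g/\beta_j$. For large $A$, it is strictly increasing along the joining segments, and so it is nondecreasing along the whole path. Since $g$ is continuous, there is a piecewise affine $\Theta$ with $O(q)$ pieces that satisfies $\Theta(v)=\beta_j(v-2jA)$ on each interval $h(T_j(I_j))$ and is constant between these intervals.

Along the path, $\Theta\circ h$ therefore traces out $g$, pausing during the joining segments. By Lemma \ref{L:spline}, it is computed at width $2$ and depth $O(p+q)$. Letting the time spent on the joining segments tend to zero completes the proof.
\end{proof}

Let $f\in\mathcal H^s_1$ with $s>2$, and put $\sigma=\min\set{s,4}$. Divide $[0,1]$ into $N\geq2$ equal intervals. On each one, in the rescaled variable $\tau\in[0,1]$, Taylor's theorem gives
\[f=c_0+c_1\tau+c_2\tau^2+c_3\tau^3+O(N^{-\sigma}),\qquad\abs{c_2}\leq N^{-2},\quad N^{-4}\leq\abs{c_3}\leq N^{-3}.\]
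Here the lower bound on $\abs{c_3}$ is arranged by changing $c_3$ by $O(N^{-4})$. Put
\[\xi=\frac{c_2}{3c_3},\qquad R=\max\set{1,\abs\xi}\leq N^2,\qquad y=\frac{\tau+\xi}R.\]
The cubic equals $c_3R^3y^3$ plus an affine function. If $R=1$, then $y\in[-1,2]$. Otherwise $y\in[\pm1,\pm1+1/R]$.

Let $\varphi$ be the piecewise affine interpolant of $y^3$ at the $O(N\log N)$ nodes
\[\pm1+i\,2^{-l}/N,\qquad0\leq i\leq3N,\quad0\leq l\leq2\log_2N.\]
This function is the same for all $N$ intervals. Taking $l=\lfloor\log_2R\rfloor$ shows that the nodes have spacing at most $2/(RN)$ on the range of $y$. Replacing $y^3$ by $\varphi(y)$ therefore causes an error
\[O\big(\abs{c_3}R^3(RN)^{-2}\big)=O(N^{-4}),\]
since $\abs{c_3}R\leq N^{-2}$. On each interval, add an affine function of size $O(N^{-\sigma})$ so that the result agrees with $f$ at both endpoints. We obtain a continuous $g$ with $\norm{f-g}=O(N^{-\sigma})$.

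On each interval, $g$ is the restriction of a piecewise affine interpolant of a cubic. Its slopes are values of a quadratic at increasing points, so they change sign at most twice. Lemma \ref{L:template} thus applies with $q\leq3N$ and $p=O(N\log N)$. Choosing $N$ of order $k/\log k$ completes the proof of \eqref{E:two}. \qed

\section{Proof of Theorem \ref{T:strings}}
The function $\dist(\cdot,\Z^d)^2$ is periodic and is non-constant on every segment. By compactness, its oscillation on every unit segment is at least some $c_0>0$. Hence the Lipschitz function
\[\psi(x):=\sin\big(2\pi\dist(x,\Z^d)^2/c_0\big)\]
takes both values $\pm1$ on every unit segment. Let $f(x)=4\ep\,\psi(x/\rho)$, where $\rho=C\ep$ is chosen so that $f$ is $1$-Lipschitz. Given a string within $\ep$ of $f$, divide it by $4\ep$. This gives a string $g=g_k$ with
\[\abs{g(x)-\psi(x/\rho)}\leq1/4\qquad\text{on }[0,1]^d.\]
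At the price of two more steps, we may assume that $g$ begins by taking a maximum and then a minimum with $\ell_0$.

Let $a_i$ be the maximum of the $\ell_j$ over the max steps $j>i$, and let $b_i$ be the minimum of the $\ell_j$ over the min steps $j>i$. An empty maximum is $-\infty$ and an empty minimum is $+\infty$. The sets
\[K_i:=\set{x\in[0,1]^d:a_i(x)<b_i(x)}\]
are convex and increase from $K_0=\varnothing$ to $K_k=[0,1]^d$. Descending induction on $i$ shows that
\[g=\max\set{a_i,\min\set{b_i,g_i}}\qquad\text{on }K_i.\]
Put $S_i=K_i\setminus K_{i-1}$. If step $i$ is a max step, then the concave function $\min\set{\ell_i,b_i}$ is at most $g$ on $K_i$. It equals $g$ on $S_i$, where $\ell_i\geq b_i$. Thus, for $x,x'\in S_i$, we have
\[g\geq\min\set{g(x),g(x')}\qquad\text{on the segment }[x,x'].\]
For a min step, we have $g\leq\max\set{g(x),g(x')}$ on this segment instead.

Every segment of length $\rho$ in the cube contains a point with $g\geq3/4$ and a point with $g\leq-3/4$. We draw two conclusions. First, $S_i$ contains no segment of length $3\rho$. Second, if
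\[X:=\set{x\in[0,1]^d:\abs{\psi(x/\rho)}<1/4},\]
then $S_i\cap X$ has diameter at most $\rho$, since $\abs g<1/2$ on $X$.

By periodicity, $X$ has volume at least $c$ for small $\rho$. The first nonempty $K_i$ covers only $O(\rho^d)$ of this volume. For each later index, put $t_i=\sup_{x\in K_i}\dist(x,K_{i-1})$. The level sets of the distance to $K_{i-1}$ are convex surfaces, and so have area $O(\rho^{d-1})$ in any ball of radius $\rho$. By the coarea formula, $S_i\cap X$ has volume $O(\rho^{d-1}t_i)$. Therefore
\begin{equation}\label{E:volume}
\sum_it_i\geq c\,\rho^{1-d}.
\end{equation}

On the other hand, a large $t_i$ forces a large gain in mean width. Let $x\in K_i$ be at distance $t>0$ from $K_{i-1}$, and let $u$ be the unit vector pointing to $x$ from the nearest point of the closure of $K_{i-1}$. Every $z\in K_{i-1}$ satisfies $\inprod{x-z}{u}\geq t$. The points $y\in[x,z]$ with $\inprod{x-y}{u}<t$ form a segment in $S_i$, whose length is at most $3\rho$. Hence
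\[\inprod{x-z}{u}\geq\frac{t}{3\rho}\abs{x-z},\]
and in particular $t\leq3\rho$. It follows that $\inprod{x-z}{u'}\geq t/2$ for all $z\in K_{i-1}$ and all unit vectors $u'$ with $\abs{u'-u}\leq t/(6\rho)$.

So the support function of $K_i$ exceeds that of $K_{i-1}$ by at least $t/2$ on a spherical cap of measure at least $c(t/\rho)^{d-1}$. Let $t\to t_i$, integrate over the sphere, and sum over $i$. The differences of support functions telescope, and we obtain
\begin{equation}\label{E:width}
\sum_it_i^d\leq C\rho^{d-1}.
\end{equation}
By H\"older's inequality, \eqref{E:volume} and \eqref{E:width},
\[k^{d-1}\geq\Big(\sum_it_i\Big)^d\Big/\sum_it_i^d\geq c\,\rho^{-(d-1)(d+1)}.\]
Since $d\geq2$, this gives $k\geq c\,\ep^{-d-1}$. \qed

\end{document}
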